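# A Short Proof of the Regret Bound for the Log-Sum-Exponential Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning selects a policy from logged bandit feedback, where importance-weighted rewards may be heavy-tailed. Behnamnia et al. (2025) proposed maximizing the log-sum-exponential (LSE) estimator, and bounded the resulting regret under a $(1+\epsilon)$-th moment assumption. We give a short proof of their theorem, using one calculus inequality, one application of Markov's inequality and a union bound. The resulting bound has the same leading term as theirs and smaller remaining terms. It holds for every sample size and needs the moment assumption only for the optimal policy. The rate $O(n^{-\epsilon/(1+\epsilon)})$ follows by substitution.

## 1 Introduction

In off-policy learning (OPL), a learner receives the contexts, actions, propensity scores and rewards recorded under a logging policy. It must then choose a good policy without further interaction. Importance weighting gives an unbiased estimate of the value of each candidate. However, the weighted rewards can have infinite variance, and a few large observations can then determine the choice.

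Behnamnia et al. (2025) address this problem with the LSE estimator. Their main theorem (Theorem 5.3 of their paper) bounds the regret of the policy that maximizes this estimator over a finite set. Their proof first controls the estimation error of every policy from both sides. It applies Bernstein's inequality inside the logarithm and then linearizes the logarithm. This brings in an auxiliary parameter, an exponential factor and a lower bound on the sample size.

Regret, however, depends only on how the estimator ranks the policies. We therefore bound directly the probability that a poor policy is ranked at least as high as the optimal one.

### 1.1 Contributions

**First,** we prove the regret theorem of Behnamnia et al. at full strength from a single pointwise inequality (Lemma 2). The whole argument is in App. A.1. It quotes no result from their paper and no concentration inequality other than Markov's.

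**Second,** the same argument gives a stronger statement (Theorem 3). It has no sample-size condition, no exponential factor and no moment assumption on suboptimal policies.

**Third,** changing one line of the proof gives a bound under noisy rewards (Proposition 6).

## 2 Log-Sum-Exponential Estimator

**Notation:** Logarithms are natural. Throughout, $\lambda<0$ and $t:=|\lambda|$. Results of Behnamnia et al. are numbered as in the arXiv version of their paper.

**Main Idea:** For $\mathbf y=(y_1,\dots,y_n)$, let

$$\mathrm{LSE}_\lambda(\mathbf y)=\frac1\lambda\log\Big(\frac1n\sum_{i=1}^n e^{\lambda y_i}\Big).$$

This is a strictly decreasing function of $\sum_i e^{-ty_i}$. Hence, for every $s>0$,

$$\mathrm{LSE}_\lambda(\mathbf y)\ge \mathrm{LSE}_\lambda(\mathbf z)\quad\Longleftrightarrow\quad \prod_{i=1}^n\exp\big(s(e^{-tz_i}-e^{-ty_i})\big)\ge1. \tag{1}$$

If the pairs $(y_i,z_i)$ are i.i.d., Markov's inequality bounds the probability of this event by the $n$-th power of the mean of one factor. It remains to bound that factor.

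## 3 Related Works

We group earlier work by the part of the argument to which it relates.

**LSE and Tilted Risk:** The LSE operator is the tilted empirical risk of Li et al. (2023), whose generalization under heavy tails is studied by Aminian et al. (2024). It is also the certainty equivalent for exponential utility, and (1) restates the familiar fact that certainty equivalents and expected utilities give the same ranking. We know of no proof of the LSE regret theorem other than that of Behnamnia et al. (2025).

**Pessimistic Estimators:** Gabbianelli et al. (2024), building on Neu (2015), obtain a regret bound for implicit exploration that depends on the coverage of the comparator policy alone. Sakhi et al. (2024) do the same for logarithmic smoothing. Closest to our argument, Ryu et al. (2025) treat a family of objectives that apply a score $\phi(x)\le\log(1+x)$ to each scaled weighted reward. These papers assume bounded rewards. The idea that such a score protects against heavy-tailed competitors comes from this line of work. By (1), the LSE learner uses the score $1-e^{-x}$, so the idea applies to it as well.

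**Exponential Moment Methods:** Applying the Cramér–Chernoff method to the excess loss of each bad hypothesis is classical; see Mehta and Williamson (2014) and van Erven et al. (2015). Bounding the exponential of a transformed observation by a low-order expression is the device of Catoni (2012), extended to $(1+\epsilon)$-th moments by Chen et al. (2021). We obtain the factor $1/(1+\epsilon)$ by integrating $1-e^{-x}\le x^\epsilon$, as Behnamnia et al. do in their Lemma B.8. What we add is a two-variable inequality that handles the bias and both tails in one step.

## 4 Problem Formulation

The logged dataset $S$ contains $n$ i.i.d. copies $(x_i,a_i,r_i)$ of $(X,A,R)$, together with their propensity scores. Here $X\sim P_X$ is a context, $A\sim\pi_0(\cdot|X)$ is an action drawn from the logging policy, and $R\sim P_{R|X,A}$ is a nonnegative reward.

Let $\Pi$ be a finite set of policies. The value $V(\pi)$ is the expected reward when actions are drawn from $\pi$. As in the original analysis, we work in the setting where importance weighting is unbiased: each $\pi\in\Pi$ is absolutely continuous with respect to $\pi_0$. The weighted reward thus satisfies

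$$Y_\pi:=\frac{\pi(A|X)}{\pi_0(A|X)}\,R\ge0,\qquad \mathbb E[Y_\pi]=V(\pi).$$

Let $\mathbf y_\pi$ be the vector of the $n$ observed values of $Y_\pi$. Fix an optimal policy $\pi^*\in\arg\max_{\pi\in\Pi}V(\pi)$. The learned policy and its regret are

$$\widehat\pi\in\arg\max_{\pi\in\Pi}\mathrm{LSE}_\lambda(\mathbf y_\pi),\qquad \mathfrak R_\lambda:=V(\pi^*)-V(\widehat\pi),$$

with ties broken arbitrarily.

## 5 Theoretical Analysis of the LSE Estimator

This section states the results, and App. A proves them. Table 1 compares the two proofs of the regret bound.

*Table 1: Ingredients and hypotheses of the two proofs. Both end with a union bound.*

| | Behnamnia et al. (2025) | This paper |
|---|---|---|
| Probabilistic tool | Bernstein's inequality, for each tail | Markov's inequality, once |
| Further lemmas | Five (5.2, B.6, B.8, B.10, B.11) | One |
| Intermediate theorems | Two (D.2, D.3) | None |
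| The logarithm | Linearized from both sides | Removed by (1) |
| Moment assumption | Every policy | Optimal policy only |
| Sample size | Bounded below | Any $n\ge1$ |

### 5.1 Heavy-tail Assumption

**Assumption 1.** For some $\epsilon\in[0,1]$ and $\nu<\infty$, we have $\mathbb E[Y_{\pi^*}^{1+\epsilon}]\le\nu$.

Assumption 5.1 of Behnamnia et al. requires this bound for every $\pi\in\Pi$, so it implies ours. Under either assumption all values are finite, since $0\le V(\pi)\le V(\pi^*)\le1+\nu$.

### 5.2 Regret Bounds

The next lemma bounds one factor of the product in (1).

**Lemma 2.** For $y,z\ge0$, $t>0$, $s\in(0,1]$ and $\epsilon\in[0,1]$,

$$\exp\big(s(e^{-tz}-e^{-ty})\big)\le 1+st\Big(y-z+(1+s)\frac{t^\epsilon z^{1+\epsilon}}{1+\epsilon}\Big).$$

**Theorem 3 (Regret bound).** Let Assumption 1 hold. For $n\ge1$, $\lambda<0$ and $\delta\in(0,1)$, put

$$B=\frac{|\lambda|^\epsilon\nu}{1+\epsilon},\qquad C=\frac{\log(|\Pi|/\delta)}{n|\lambda|}.$$

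Then, with probability at least $1-\delta$,

$$0\le\mathfrak R_\lambda\le B+C+2\sqrt{BC}.$$

**Sketch of Proof:** By (1), Markov's inequality and Lemma 2, a policy with value $V(\pi^*)-\Delta$ is selected with probability at most $\exp\big(-nst(\Delta-(1+s)B)\big)$. We sum over the policies with large $\Delta$ and choose $s$. The full proof is in App. A.1.

A term-by-term comparison gives the original theorem.

**Corollary 4 (Theorem 5.3 of Behnamnia et al., 2025).** Under the hypotheses of Theorem 3, for any $\gamma\in(0,1)$, with probability at least $1-\delta$,

$$0\le\mathfrak R_\lambda\le\frac{|\lambda|^\epsilon}{1+\epsilon}\nu-\frac{4(2-\gamma)}{3(1-\gamma)}\,\frac{\log\frac{4|\Pi|}\delta}{n\lambda\exp(\lambda\nu^{1/(1+\epsilon)})}-\frac{2-\gamma}{(1-\gamma)\lambda}\sqrt{\frac{4|\lambda|^{1+\epsilon}\nu\log\frac{4|\Pi|}\delta}{n\exp(2\lambda\nu^{1/(1+\epsilon)})}}. \tag{2}$$

The original statement also assumes

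$$n\ge\frac{\big(2|\lambda|^{1+\epsilon}\nu+\frac43\gamma\big)\log\frac{|\Pi|}{\delta}}{\gamma^2\exp(2\lambda\nu^{1/(1+\epsilon)})},$$

which is not needed here.

**Proposition 5 (Convergence rate).** Let Assumption 1 hold and set $\lambda=-n^{-1/(1+\epsilon)}$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathfrak R_\lambda\le\Big(\sqrt{\tfrac{\nu}{1+\epsilon}}+\sqrt{\log\tfrac{|\Pi|}{\delta}}\Big)^2\,n^{-\epsilon/(1+\epsilon)}.$$

**Discussion:** The right side of Lemma 2 is linear in $y$, so a competing policy enters only through its value. This is why it needs no moment assumption.

The free parameter $s$ preserves the leading constant. Fixing $s=1$ would give the bound $2B+C$. That suffices for the rate but not for (2), whose right side tends to $B$ as $n\to\infty$ with $\lambda$ fixed.

### 5.3 Robustness: Noisy Reward

Suppose that the logged rewards are drawn from another distribution $\widetilde P_{R|X,A}$ on $[0,\infty)$, while values are still defined by $P_{R|X,A}$. We measure the noise by

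$$\tau=\mathbb E_{P_X\otimes\pi_0}\int\big|P_{R|X,A}-\widetilde P_{R|X,A}\big|(\mathrm dr).$$

**Proposition 6 (Noisy reward).** Let the hypotheses of Theorem 3 hold for the noiseless rewards, and let $\widehat\pi$ be learned from the noisy dataset. Then, with probability at least $1-\delta$,

$$\mathfrak R_\lambda\le B+C+2\sqrt{BC}+\frac{2\tau}{|\lambda|}.$$

Unlike the corresponding result of Behnamnia et al. (Theorem 5.9), this requires no moment of the noisy rewards.

## 6 Conclusion

Comparing two policies directly removes the logarithm from the analysis of the LSE learner. The regret theorem then follows from one elementary inequality, under weaker hypotheses and with smaller constants. The argument concerns learning only. It bypasses the two-sided estimation-error bounds of Behnamnia et al., which remain relevant for off-policy evaluation.

## Appendix A: Proofs and Details of Section 5

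### A.1 Proofs of the Regret Bounds

**Proof of Lemma 2.** For $u\ge0$, let $G(u)=\exp\big(s(e^{-uz}-e^{-uy})\big)$. Since $1-x\le e^{-x}\le1$ for $x\ge0$, we have $e^{-suz}\le G(u)\le e^{suy}$. Therefore

$$\begin{aligned}
\frac{G'(u)}{s}&=ye^{-uy}G(u)-ze^{-uz}G(u)\\
&\le ye^{-(1-s)uy}-ze^{-(1+s)uz}\\
&\le y-z+(1+s)u^\epsilon z^{1+\epsilon}.
\end{aligned}$$

The last step uses $s\le1$ and, with $x=uz$, the bound $1-e^{-(1+s)x}\le(1+s)\min(1,x)\le(1+s)x^\epsilon$. Integrating over $[0,t]$ and using $G(0)=1$ gives the claim. ∎

**Proof of Theorem 3.** The regret is nonnegative by the choice of $\pi^*$. Fix $s\in(0,1]$ and $\pi\in\Pi$, and write

$$\Delta_\pi=V(\pi^*)-V(\pi),\qquad W=\exp\big(s(e^{-tY_{\pi^*}}-e^{-tY_\pi})\big).$$

Taking expectations in Lemma 2, with $y=Y_\pi$ and $z=Y_{\pi^*}$, gives

$$\mathbb E[W]\le1-st\big(\Delta_\pi-(1+s)B\big). \tag{3}$$

Let $W_1,\dots,W_n$ be the values of $W$ at the $n$ data points. If $\widehat\pi=\pi$, then $\prod_iW_i\ge1$ by (1). Markov's inequality, independence and $1+x\le e^x$ yield

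$$\mathbb P(\widehat\pi=\pi)\le(\mathbb E[W])^n\le\exp\big(-nst(\Delta_\pi-(1+s)B)\big).$$

If $\Delta_\pi>(1+s)B+C/s$, the right side is at most $e^{-ntC}=\delta/|\Pi|$. A union bound over these policies shows that, with probability at least $1-\delta$,

$$\mathfrak R_\lambda\le B+sB+\frac Cs.$$

Take the deterministic value $s=\sqrt C/(\sqrt B+\sqrt C)\in(0,1]$. Then $sB\le\sqrt{BC}$ and $C/s=C+\sqrt{BC}$, which proves the theorem. ∎

**Proof of Corollary 4.** Put

$$K=\frac{2-\gamma}{1-\gamma}\exp\big(t\nu^{1/(1+\epsilon)}\big)\ge2,\qquad C'=\frac{\log(4|\Pi|/\delta)}{nt}\ge C.$$

The right side of (2) equals $B+\frac43KC'+2K\sqrt{(1+\epsilon)BC'}$. Term by term, this is at least $B+C+2\sqrt{BC}$. ∎

**Proof of Proposition 5.** For $t=n^{-1/(1+\epsilon)}$, we have

$$B=\frac{\nu}{1+\epsilon}\,n^{-\epsilon/(1+\epsilon)},\qquad C=\log(|\Pi|/\delta)\,n^{-\epsilon/(1+\epsilon)}.$$

Substitute these into the bound $(\sqrt B+\sqrt C)^2$ of Theorem 3. ∎

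### A.2 Proof of the Bound under Noisy Reward

**Proof of Proposition 6.** The variable $W$ lies in $[e^{-s},e^s]$, so $|W-1|\le e^s-1\le2s$ for $s\in(0,1]$. Its mean under the noisy distribution therefore exceeds its noiseless mean by at most $2s\tau$. Thus (3) holds under the noisy distribution with $\Delta_\pi$ replaced by $\Delta_\pi-2\tau/t$. The rest of the proof of Theorem 3 then applies unchanged and bounds $\mathfrak R_\lambda-2\tau/t$ by $B+C+2\sqrt{BC}$. ∎
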